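\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{rmk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sG}{\mathsf{G}}
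\newcommand{\bl}{\mathbf{l}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}

\title[Resonances Of Kicked Cat Maps With A Finite Opening]{Random Analytic Functions And The Resonances Of Typical Kicked Cat Maps With A Finite Opening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite-rank multiplicative perturbations of the $N\times N$ quantization of a fixed chaotic map. The map is a cat map with smooth kicks in the Anosov regime, and it may be almost any member of an explicit random family that does not depend on $N$. When a fixed number $M$ of adjacent sites is removed, or damped by a factor of order $N^{-1/2}$, we prove that the eigenvalues in the open unit disk have a limiting distribution as $N$ runs through the integers. The limit is the zero set of a random analytic function built from the classical orbits that return to the opening. At depth $\eta$ from the unit circle, with $N\to\infty$ first and then $\eta\to0$, it becomes universal. About $M/(2\eta)$ eigenvalues lie deeper than $\eta$, and their local statistics are those of the zeros of the determinant of a Gaussian power series. For $M=1$, or without time-reversal symmetry, this is the determinantal process of truncated Haar unitary matrices. The main step is square-root cancellation in the entries of the propagator up to any multiple of the Ehrenfest time.
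\end{abstract}
\maketitle

\section*{Introduction}

A quantum system with a small opening is described, in discrete time, by a matrix $UA$. Here $U$ is the unitary propagator of the closed system, and $A$ differs from the identity on a few sites. The eigenvalues of $UA$ are called resonances. \.Zyczkowski and Sommers \cite{ZS} and Fyodorov \cite{Fyo} proposed to model chaotic dynamics by a Haar-distributed $U$, and this leads to Gaussian analytic functions. If $M$ sites are removed, the resonances converge to the determinantal zero process found by Peres and Vir\'ag \cite{PV} for $M=1$ and by Krishnapur \cite{Kri} for all $M$. If one site is damped by the factor $aN^{-1/2}$, Forrester and Ipsen \cite{FI} showed that they converge to the zeros of
\[
\varphi_a(z)=a-\sum_{k\geq1}c_kz^k ,
\]
where the $c_k$ are independent standard complex Gaussians. Dubach and Reker \cite{DR} identified $N^{-1/2}$ as the scale at which an outlier detaches from the rest of the spectrum.

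\medskip
Fares \cite{Fares} proved that the same limit, with $a$ replaced by $a/\sqrt2$, appears when $U$ has Haar eigenvectors and independent, nearly uniform eigenvalues. Li, Liu and Najnudel \cite{LLN} have since treated the circular beta ensembles. The argument of Fares is our starting point. It shows that level repulsion is not what produces the limit: one only needs the joint law of a few entries of the powers of $U$, together with tightness. In all these works, however, $U$ is drawn from a random matrix ensemble.

\medskip
The model was introduced in the expectation that it describes individual chaotic systems. This is supported by numerical and semiclassical evidence, surveyed in \cite{Nov,FS}. The rigorous theory of open quantum chaos deals mostly with openings or dampings of macroscopic size. It provides spectral gaps \cite{NZ}, upper bounds on the number of resonances \cite{NSZ}, and concentration of their moduli \cite{Sch}. To our knowledge, the random matrix prediction for the point process of resonances has not been derived for any quantized chaotic map.

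\medskip
We derive it here, in the part of the spectrum studied in \cite{FI,Fares}, for almost every map in a family of nonlinear Anosov maps of the torus. The prediction is not exact in the interior of the disk, where the limit remembers the short classical orbits. It becomes exact as one approaches the unit circle. The main difficulty is tightness. To reach $|z|=r$ one must bound $\sqrt N\,U^k$ entrywise for $k$ up to about $\log N/(1-r)$. As $r\to1$ this exceeds every multiple of the Ehrenfest time, and each entry is then a sum of a large power of $N$ oscillating terms.

\medskip
Several of our tools come from earlier work. The propagation of Lagrangian states for long logarithmic times is due to Anantharaman \cite{Ana}; see also \cite{NZ}. Ingremeau and Rivera \cite{IR} used generic rational independence to turn such states into Gaussian fields. Ingremeau and Vogel \cite{IV1,IV2} obtained cancellations from random perturbations that depend on Planck's constant, and Moy \cite{Moy1,Moy2} studies long-time trace formulas and spectral statistics under random perturbations. Our moment bound is a rigorous form of Berry's diagonal approximation \cite{Berry}. Pairs of orbits with correlated actions, such as those of Sieber and Richter \cite{SR}, are handled by showing that there are subexponentially many of them per orbit.

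\subsection*{Definitions and main results.}
Write $\T=\R/\Z$ and $\ee(s)=\re^{2\pi\ri s}$, and let $\D$ and $\HH$ be the open unit disk and upper half-plane. Spaces of analytic functions carry the topology of locally uniform convergence. Spaces of locally finite point measures carry the vague topology. If $f\not\equiv0$ is analytic, $\mu_f$ is the counting measure of its zeros, with multiplicities.

\medskip
\emph{The map.} Fix an integer $n\geq1$, an even integer $\tau\geq4$, and smooth real $1$-periodic functions $V_c$, $c\in\Z/n\Z$, with $\tau+V_c''>2$. Set
\begin{equation}\label{eq:W}
W_c(q)=\frac{\tau}{2}q^2+V_c(q)+\sum_{\nu\geq1}\sigma_\nu\big(\omega_{c,\nu}\cos2\pi\nu q+\omega_{c,-\nu}\sin2\pi\nu q\big),\qquad \sigma_\nu=\sigma\,\re^{-(\log\nu)^2}.
\end{equation}
The $\omega_{c,\nu}$ are i.i.d.\ with a density $\rho\in C_c^\infty(-1,1)$. The number $\sigma>0$ is any constant small enough that, for some $\lambda>1$ and $\Lambda$,
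\begin{equation}\label{eq:hyp}
\lambda+\lambda^{-1}\leq W_c''\leq\Lambda-1\qquad\text{whenever all }|\omega_{c,\nu}|\leq1 .
\end{equation}
The functions $W_c$ are smooth and do not depend on $N$. Reading their indices modulo $n$, we call \emph{orbit} a sequence in $\R$ or in $\T$ that satisfies
\begin{equation}\label{eq:orbit}
q_{j-1}+q_{j+1}=W_j'(q_j).
\end{equation}
The map $T:(q_0,q_1)\mapsto(q_n,q_{n+1})$ is an area-preserving Anosov diffeomorphism of $\T^2$. It is a cat map with $n$ kicks per period. Its standard quantization \cite{HB,BO} is the $N\times N$ unitary matrix
\[
U=U_{n-1}\cdots U_0,\qquad (U_c)_{yx}=\frac{\re^{-\ri\pi/4}}{\sqrt N}\,\ee\Big(NW_c\Big(\frac xN\Big)-\frac{xy}{N}\Big),\qquad x,y\in\Z/N\Z .
\]
For $n\leq2$ equation \eqref{eq:orbit} is invariant under $j\mapsto-j$, and we call the model \emph{reversible}. For $n\geq3$ we call it \emph{irreversible}.

Fix $M\geq1$ and let $A(t)=\diag(tI_M,I_{N-M})$, which damps the sites $0,\dots,M-1$. Given complex numbers $t_N$ with $|t_N|\leq1$, let $\mu_N$ be the counting measure of the eigenvalues of $UA(t_N)$ in $\D$. The choice $t_N=0$ gives the truncation of $U$, with $M$ additional eigenvalues at the origin.

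Convergence in law will be understood in two regimes.
\begin{itemize}
\item[(A)] The parameter $\omega$ is random and $N\to\infty$.
\item[(B)] The parameter $\omega$ is fixed, $N$ is uniform on $\{M,\dots,Q\}$, and $Q\to\infty$.
\end{itemize}
Regime (B) concerns a single classical map and a deterministic sequence of matrices.

\medskip
\emph{The limit.} A \emph{loop of length $k$} is a sequence $\gamma=(q_0,\dots,q_K)$ in $\T$, with $K=nk$ and $q_0=q_K=0$, that satisfies \eqref{eq:orbit} for $0<j<K$. These loops form a finite set $\Gamma_k$. Let $H_\gamma$ be the tridiagonal matrix with diagonal $(W_j''(q_j))_{0<j<K}$ and off-diagonal entries $-1$. Put
\[
\cA_\gamma=(\det H_\gamma)^{-1/2},\qquad E_\gamma=\cA_\gamma\big(\ee(xq_1+yq_{K-1})\big)_{0\leq x,y<M},\qquad \Delta=\diag\big(\ee(xW_0'(0))\big)_{0\leq x<M},
\]
an empty determinant being $1$. The \emph{class} of $\gamma$ is $\{\gamma\}$ in the irreversible case. In the reversible case it is $\{\gamma,\bar\gamma\}$, where $\bar\gamma=(q_K,\dots,q_0)$. Let the $\zeta_\gamma$ be uniform on the unit circle, equal within a class, and independent for different classes and of $\omega$. Define
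\begin{equation}\label{eq:F}
\Xi_k=\sum_{\gamma\in\Gamma_k}\zeta_\gamma E_\gamma,\qquad F_a(z)=\det\Big(a\Delta-\sum_{k\geq1}\Xi_kz^k\Big),\qquad z\in\D .
\end{equation}
For $M=1$ this is $\varphi_a$ with $c_k$ replaced by $\sum_{\gamma\in\Gamma_k}\cA_\gamma\zeta_\gamma$.

\begin{theorem}\label{thm:limit}
Consider the model \eqref{eq:W}--\eqref{eq:hyp}, with $M$ fixed and $\sqrt N\,t_N\to a\in\C$. Then $\mu_N$ converges in law to $\mu_{F_a}$ in regime \textup{(A)}, and for almost every $\omega$ in regime \textup{(B)}. The exceptional set of $\omega$ does not depend on $M$ or on $(t_N)$.
\end{theorem}

This limit differs from the Haar one. Indeed $\|\Xi_k\|\leq C^k$ surely, so for $a\neq0$ the function $F_a$ has a deterministic zero-free disk around the origin, whereas $\varphi_a$ has no such disk.

To describe the limit near the unit circle, let $Z$ be an $M\times M$ matrix of independent standard complex Gaussians. Set $\sG=Z$ in the irreversible case and $\sG=(Z+Z^{\mathsf T})/\sqrt2$ in the reversible case. With independent copies $\sG_k$ of $\sG$, let $\Pi$ be the zero process of
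\[
\det\sum_{k\geq0}\sG_kz^k,\qquad z=\frac{w-\ri}{w+\ri},
\]
viewed in the variable $w\in\HH$. If the model is irreversible, or if $M=1$, then by \cite{PV,Kri} these zeros are determinantal in the variable $z$. The kernel is $(1-z\bar z')^{-M-1}$ with respect to $\frac M\pi(1-|z|^2)^{M-1}d^2z$. This is the limiting spectrum of a Haar unitary matrix with $M$ rows and columns removed.

For a point measure $\mu$ on $\D$, let $\mu^{\theta,\eta}$ be its pull-back to $\HH$ under $w\mapsto\re^{\ri(\theta+\eta w)}$. It shows $\mu$ near $\re^{\ri\theta}$, magnified by $1/\eta$.

\begin{theorem}\label{thm:univ}
Keep the assumptions of Theorem \ref{thm:limit}. For a bounded continuous function $\Psi$ of a point measure on $\HH$, put
\[
d_\Psi(N,\eta)=\Big|\int_0^{2\pi}\Psi\big(\mu_N^{\theta,\eta}\big)\frac{d\theta}{2\pi}-\E\Psi(\Pi)\Big|+\Big|2\eta\,\mu_N\big(\{|z|\leq\re^{-\eta}\}\big)-M\Big| .
\]
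For almost every $\omega$, and for all $\Psi$ and $\eps>0$,
\[
\lim_{\eta\to0}\ \limsup_{Q\to\infty}\ \frac1Q\,\#\{N\leq Q:\ d_\Psi(N,\eta)>\eps\}=0 .
\]
Likewise $\lim_{\eta\to0}\limsup_{N\to\infty}\PP(d_\Psi(N,\eta)>\eps)=0$.

In particular, for almost every $\omega$ there are a sequence $\eta_N\to0$ and a set of integers of density one along which the following holds.
\begin{enumerate}[label=\roman*)]
\item The number of eigenvalues of $UA(t_N)$ in $\{|z|\leq\re^{-\eta_N}\}$ is asymptotic to $M/(2\eta_N)$.
\item For a uniformly distributed angle $\theta$, the process $\mu_N^{\theta,\eta_N}$ converges in law to $\Pi$.
\end{enumerate}
\end{theorem}

We obtain no rate for $\eta_N$, and we make no claim about the resonances at distance of order $1/N$ from the circle. Both theorems rest on the following estimate.

\begin{theorem}\label{thm:moments}
Consider the model \eqref{eq:W}--\eqref{eq:hyp}. For every integer $m\geq1$ and every $\eps>0$ there is a constant $C$ such that
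\[
\E\big|\sqrt N\,(U^k)_{yx}\big|^{2m}\leq C\re^{\eps k}\qquad\text{for all }N,k\geq1\text{ and all }x,y.
\]
Consequently, for almost every $\omega$ and all $D,\eps>0$, if $N$ is large enough then all entries of $U^k$, $1\leq k\leq D\log N$, have modulus at most $N^{-1/2+\eps}$.
\end{theorem}

\subsection*{Plan of the paper.}
Section \ref{sec:series} describes the zeros of series such as \eqref{eq:F} near the unit circle. Section \ref{sec:orbits} establishes the properties of classical orbits that we need, and Section \ref{sec:prop} proves Theorem \ref{thm:moments}. Theorems \ref{thm:limit} and \ref{thm:univ} are deduced in Section \ref{sec:conv}. In Section \ref{sec:time} we return to the outlier, and we recover the functions $\varphi_a$ and $\varphi_{a/\sqrt2}$ as limits of the dynamical model.

\section{Limit Theorems For Matrix-Valued Power Series}\label{sec:series}

We use two standard facts, for which see \cite{Shi} or \cite[Section 1]{Fares}. The map $f\mapsto\mu_f$ is continuous at every $f\not\equiv0$. A family of random analytic functions is tight if its second moments are locally uniformly bounded.

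Let $\cM$ be the space of complex $M\times M$ matrices in the irreversible case, and of complex symmetric ones in the reversible case. We give it the Hilbert--Schmidt norm. In this section only, $\Xi_k=\sum_{i\in I_k}\zeta_iB_i$ denotes a general sum in which the $I_k$ are disjoint finite sets, the $B_i\in\cM$ are deterministic, and the $\zeta_i$ are independent and uniform on the unit circle. We assume that
\begin{equation}\label{eq:cov}
\Sigma_k:=\E\big[\Xi_k\otimes\overline{\Xi_k}\big]\xrightarrow[k\to\infty]{}\Sigma:=\E\big[\sG\otimes\overline{\sG}\big].
\end{equation}
In particular $\E\|\Xi_k\|^2$ and $\|B_i\|$ are bounded, and $\Xi(z)=\sum_{k\geq1}\Xi_kz^k$ is almost surely analytic in $\D$. Fix $B\in\cM$ and set $F=\det(B-\Xi)$.

\begin{proposition}\label{prop:boundary}
Almost surely $F\not\equiv0$. As $\eta\to0$, in probability,
\[
\int_0^{2\pi}\Psi\big(\mu_F^{\theta,\eta}\big)\frac{d\theta}{2\pi}\to\E\Psi(\Pi)\qquad\text{and}\qquad 2\eta\,\mu_F\big(\{|z|\leq\re^{-\eta}\}\big)\to M
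\]
for every bounded continuous $\Psi$. The second limit also holds for the open disk.
\end{proposition}

For scalar series with i.i.d.\ coefficients, the local limit at a boundary point is due to Ledoan, Merkli and Starr \cite{LMS}. We prove the proposition through two lemmas on
\[
Y_{\theta,\eta}(w)=\sqrt\eta\,\big(\Xi(\re^{\ri(\theta+\eta w)})-B\big),\qquad \mathcal G(w)=\frac{\sqrt2}{w+\ri}\sum_{k\geq0}\sG_k\Big(\frac{w-\ri}{w+\ri}\Big)^k .
\]

\begin{lemma}\label{lem:clt}
If $\theta\neq\theta'$ modulo $2\pi$, then $(Y_{\theta,\eta},Y_{\theta',\eta})$ converges in law, as $\eta\to0$, to a pair of independent copies of $\mathcal G$.
\end{lemma}

\begin{proof}
Summing a geometric series gives $\E[\mathcal G(w)\otimes\overline{\mathcal G(w')}]=\ri\Sigma/(w-\bar w')$. The covariance of $Y_{\theta,\eta}(w)$ and $Y_{\theta',\eta}(w')$ is
\[
\eta\sum_{k\geq1}\Sigma_k\,\re^{\ri k(\theta-\theta')}\re^{\ri\eta k(w-\bar w')} .
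\]
Replacing $\Sigma_k$ by $\Sigma$ changes this by $o(1)$. It therefore tends to $\ri\Sigma/(w-\bar w')$ when the angles are equal, and to $0$ when they differ. The means tend to $0$, and the covariances without conjugation vanish because $\E\zeta_i^2=0$. Each independent summand is $O(\sqrt\eta)$, so Lindeberg's theorem gives convergence of the finite-dimensional laws. The second moments are locally bounded, which gives tightness.
\end{proof}

\begin{lemma}\label{lem:log}
For small $\eta$, $\E\big|\log|\det Y_{\theta,\eta}(\ri)|\big|^3$ is bounded uniformly in $\theta$ and $\eta$.
\end{lemma}

\begin{proof}
We first show that $Y=Y_{\theta,\eta}(\ri)$ has a uniformly bounded density on $\cM$. For a unit vector $X\in\cM$ and $s>0$,
\[
\big|\E\,\re^{\ri s\operatorname{Re}\tr(X^*Y)}\big|=\prod_i|J_0(s\beta_i)|,\qquad \beta_i=\sqrt\eta\,\re^{-k\eta}|\tr(X^*B_i)|\quad(i\in I_k),
\]
where $J_0$ is the Bessel function. Put $\delta=1/(32M^2)$. For small $\eta$, uniformly in $X$, we have $\beta_i^2\leq\delta$, and $\sum_i\beta_i^2\geq1/4$ by \eqref{eq:cov}. There is $c>0$ such that $|J_0(u)|\leq(1+cu^2)^{-1/4}$ on $\R$. By concavity $\log(1+cs^2\beta_i^2)\geq\delta^{-1}\beta_i^2\log(1+c\delta s^2)$. The product is thus at most $(1+c\delta s^2)^{-2M^2}$. This is integrable on $\cM$, whose real dimension is at most $2M^2$, so the density is bounded.

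The determinant is a nonzero homogeneous polynomial on $\cM$. Hence there is $c'>0$ such that, for $R\geq1$, the set $\{\|X\|\leq R,\ |\det X|\leq u\}$ has volume at most $CR^{2M^2}u^{c'}$; see \cite{CW}. Since $\E\|Y\|^2\leq C$,
\[
\PP(|\det Y|\leq u)\leq CR^{-2}+CR^{2M^2}u^{c'} .
\]
Taking for $R$ a small negative power of $u$ gives an exponential lower tail for $\log|\det Y|$. The upper tail follows from $|\det Y|\leq\|Y\|^M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
Lemma \ref{lem:log} shows that $F\not\equiv0$ almost surely. The measure $\mu_F^{\theta,\eta}$ counts the zeros of $\det Y_{\theta,\eta}$, and $\Pi$ counts those of $\det\mathcal G\not\equiv0$. Write the mean square of $\int\Psi(\mu_F^{\theta,\eta})\frac{d\theta}{2\pi}-\E\Psi(\Pi)$ as an integral over $(\theta,\theta')$. It tends to $0$ by Lemma \ref{lem:clt} and dominated convergence.

The same argument applies to $\log|\det Y_{\theta,\eta}(\ri)|$, with Lemma \ref{lem:log} providing uniform integrability. Thus $I(\eta)=\int_0^{2\pi}\log|F(\re^{-\eta+\ri\theta})|\frac{d\theta}{2\pi}$ satisfies
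\[
I(\eta)+\frac M2\log\eta\to\E\log|\det\mathcal G(\ri)|\qquad\text{in probability.}
\]
Let $\mathcal N(u)$ be the number of zeros in the disk of radius $\re^{-u}$, open or closed. For $s>1$, Jensen's formula gives $\int_\eta^{s\eta}\mathcal N(u)\,du=I(\eta)-I(s\eta)\to\frac M2\log s$. As $\mathcal N$ is nonincreasing,
\[
\frac1{s-1}\int_\eta^{s\eta}\mathcal N(u)\,du\leq\eta\,\mathcal N(\eta)\leq\frac{s}{s-1}\int_{\eta/s}^{\eta}\mathcal N(u)\,du .
\]
Let $\eta\to0$ and then $s\to1$.
\end{proof}

\section{Classical Orbits And Their Actions}\label{sec:orbits}

From now on, constants may depend on the model and on $M$, but not on $\omega$, $N$, or the length and endpoints of an orbit. Let
\[
\Phi_K(q_0,\dots,q_K)=\sum_{j=0}^{K-1}\big(W_j(q_j)-q_jq_{j+1}\big).
\]
Fix $q_0=s$ and $q_K=q$ in $\R$. The critical points of $\Phi_K$ in the other variables are the real orbits from $s$ to $q$. The Hessian $H$ is tridiagonal, with diagonal entries $W_j''(q_j)$ and off-diagonal entries $-1$. By \eqref{eq:hyp} it is uniformly positive definite and diagonally dominant, so $\|H^{-1}\|_{\ell^\infty\to\ell^\infty}\leq C$. There is therefore exactly one such orbit, and it depends smoothly on the parameters. We denote it by $(q_j^K(s,q))_j$, dropping the superscript when $K$ is clear. Let $S_K(s,q)$ be the critical value, called the action, and let $\cA_K(s,q)=(\det H)^{-1/2}$.

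\begin{lemma}\label{lem:bounds}
Let $\partial^\alpha$ be a derivative of order $|\alpha|\geq1$ in the variables $s$, $q$ and $\omega_{c,\nu}$. With constants that depend on $\alpha$ only through $|\alpha|$:
\begin{enumerate}[label=\roman*)]
\item $|\partial^\alpha q_j^K|\leq C$;
\item $\cA_K^2=\partial_qq_1^K\in[\Lambda^{1-K},\lambda^{1-K}]$, $\ |\partial^\alpha\log\cA_K|\leq CK$, and $|\partial_s\log\cA_K|+|\partial_q\log\cA_K|\leq C$;
\item $\partial_sS_K=W_0'(s)-q_1$, $\ \partial_qS_K=-q_{K-1}$, and for $\nu\geq1$
\begin{equation}\label{eq:grad}
\frac{\partial S_K}{\partial\omega_{c,\nu}}+\ri\frac{\partial S_K}{\partial\omega_{c,-\nu}}=\sigma_\nu\sum_{\substack{0\leq j<K\\ j\equiv c\ (\mathrm{mod}\ n)}}\ee(\nu q_j).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The derivatives of $W_j'$ of a given positive order in $(q,\omega)$ are uniformly bounded. Apply $\partial^\alpha$ to \eqref{eq:orbit}. Each entry of $H(\partial^\alpha q_j)_{0<j<K}$ is then a polynomial, with boundedly many bounded coefficients, in derivatives of the orbit of orders $1,\dots,|\alpha|-1$. Induction and the bound on $H^{-1}$ give i).

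Fix $s$ and put $g_j=q_j^{j+1}(s,\cdot)$, so that $g_0\equiv s$. By uniqueness $q_j^K=g_j\circ\dots\circ g_{K-1}$. By \eqref{eq:orbit}, for $j\geq1$ the function $g_j$ is the inverse of $W_j'-g_{j-1}$. Induction and \eqref{eq:hyp} give
\begin{equation}\label{eq:g}
\Lambda^{-1}\leq g_j'\leq\lambda^{-1},\qquad j\geq1 .
\end{equation}
Cramer's rule gives $\partial_qq_1^K=1/\det H$. Hence
\[
2\log\cA_K=\sum_{j=1}^{K-1}\log g_j'(q^K_{j+1}).
\]
Each term has bounded derivatives by i), and its $q$-derivative is $O(\lambda^{j-K})$ by \eqref{eq:g}. The bound on $\partial_s\log\cA_K$ follows by running this argument with the kicks in the opposite order. This proves ii). Finally, iii) holds because the orbit is a critical point of $\Phi_K$.
\end{proof}

If $(m_j)$ is an integer solution of $m_{j-1}+m_{j+1}=\tau m_j$, then $(q_j+m_j)$ is again an orbit, with the same Hessian. Expanding and using that $\tau$ is even, we find
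\begin{equation}\label{eq:shift}
\Phi_K\big((q_j+m_j)_j\big)-\Phi_K\big((q_j)_j\big)\in\Z+\Z q_0+\Z q_K .
\end{equation}
Let $(b_j)$ be the solution with $b_0=0$ and $b_1=1$; note that $b_K\leq\Lambda^K$. An orbit in $\T$ has a unique real lift once lifts of $q_0$ and $q_1$ are chosen, and adding $1$ to $q_1$ adds $b_K$ to $q_K$. The orbits in $\T$ from $s$ to $q$ in $K$ steps are thus in bijection with $l\in\Z/b_K\Z$, as the projections of the real orbits from $s$ to $q+l$.

In particular $\Gamma_k$ is labelled by $\Z/b_K\Z$, independently of $\omega$. For the loop $\gamma$ with label $l$, the action $S_\gamma=S_K(0,l)$ is well defined modulo $1$. In the reversible case, reversing the real orbit changes $\Phi_K$ by $W_0(l)-W_0(0)\in\Z$, and adding $m_j=lb_{j-1}$ brings its starting point back to $0$. So $\bar\gamma$ has label $lb_{K-1}$, and
\begin{equation}\label{eq:rev}
S_{\bar\gamma}=S_\gamma \pmod 1,\qquad E_{\bar\gamma}=E_\gamma^{\mathsf T}.
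\end{equation}

The next lemma is an analogue, for loops, of the sum rule of Hannay and Ozorio de Almeida \cite{HO}.

\begin{lemma}\label{lem:sum}
For all $K,s,q$ we have $\sum_{l=0}^{b_K-1}\cA_K(s,q+l)^2\leq C$. For every $\omega$ and every continuous function $h$ on $\T^2$,
\[
\sum_{\gamma\in\Gamma_k}\cA_\gamma^2\,h(q_1,q_{K-1})\xrightarrow[k\to\infty]{}\int_{\T^2}h .
\]
\end{lemma}

\begin{proof}
Let $R_K^h(s,q)$ be the sum of $\cA_K^2\,h(q_1,q_{K-1})$ over the orbits in $\T$ from $s$ to $q$. Since $\cA_K^2=\partial_qq_1$, a change of variables gives, for continuous $f_1,f_2$ on $\T$,
\begin{equation}\label{eq:change}
\int_{\T^2}f_1(s)f_2(q)R_K^h(s,q)\,ds\,dq=\int_{\T^2}f_1(q_0)f_2(q_K)h(q_1,q_{K-1})\,dq_0\,dq_1 .
\end{equation}
In the same way $\int_\T R_K^1(s,q)\,dq=1$ for each $s$. By Lemma \ref{lem:bounds}, $|\partial_q\log R_K^1|\leq C$, so $R_K^1\leq C$. This is the first assertion. With Lemma \ref{lem:bounds} it also shows that, for smooth $h$, the functions $R_K^h$ are uniformly bounded and uniformly Lipschitz.

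A solution of the linearization of \eqref{eq:orbit} with $|\dot q_j|\geq|\dot q_{j-1}|$ satisfies $|\dot q_{j+1}|\geq(\lambda+\lambda^{-1}-1)|\dot q_j|$, and the same holds backwards in time. So $T$ is Anosov by the cone criterion. A smooth area-preserving Anosov diffeomorphism of $\T^2$ is mixing \cite[Chapter 4]{Bow}. Take $h=h_1\otimes h_2$ smooth and $K=nk$. As $q_{K-1}=W_0'(q_K)-q_{K+1}$, the right side of \eqref{eq:change} is a correlation at time $k$ of two fixed functions. It tends to $\int f_1\int f_2\int h$. By Arzel\`a--Ascoli, $R_{nk}^h\to\int h$ uniformly, and in particular at $(0,0)$. General $h$ follow by approximation.
\end{proof}

\begin{lemma}\label{lem:cov}
For every $\omega$, the matrices $\Xi_k$ of \eqref{eq:F} satisfy the assumptions of Section \ref{sec:series}. Hence Proposition \ref{prop:boundary} applies to $F_a$ for every $a\in\C$.
\end{lemma}

\begin{proof}
Take for $I_k$ the set of classes, and for $B_i$ the sum of $E_\gamma$ over the class $i$. Then $B_i\in\cM$ by \eqref{eq:rev}, and also $a\Delta\in\cM$. In $\E[(\Xi_k)_{xy}\overline{(\Xi_k)_{x'y'}}]$, the pairs $(\gamma,\gamma)$ contribute
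\[
\sum_{\gamma\in\Gamma_k}\cA_\gamma^2\,\ee\big((x-x')q_1+(y-y')q_{K-1}\big)\to\delta_{xx'}\delta_{yy'} .
\]
In the reversible case, the pairs $(\gamma,\bar\gamma)$ with $\gamma\neq\bar\gamma$ add the same sum with $x'$ and $y'$ exchanged, restricted to $\gamma\ne\bar\gamma$. The omitted loops have $(q_1,q_{K-1})$ on the diagonal of $\T^2$, a closed null set, so their total weight tends to $0$ by Lemma \ref{lem:sum}. The additional term thus tends to $\delta_{xy'}\delta_{yx'}$. In both cases the limit is the covariance of $\sG$.
\end{proof}

It remains to show that time reversal is the only source of relations between actions. The argument is by transversality, in the spirit of the results of Petkov and Stoyanov \cite{PS} on generic billiards.

\begin{proposition}\label{prop:indep}
Let $\gamma_1,\dots,\gamma_p$ be loops with fixed lengths and labels, in distinct classes, and let $m_1,\dots,m_p$ be nonzero integers. Then $\Theta=\sum_im_iS_{\gamma_i}$ has an absolutely continuous law.
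\end{proposition}

\begin{proof}
The $j$-th \emph{vertex} of a loop is $(j\bmod n,q_j)\in\Z/n\Z\times\T$, and it is \emph{interior} if $0<j<K$. Both end vertices equal $o=(0,0)$. We use the following claim, whose proof comes afterwards.

\begin{claim}\label{cl:generic}
Almost surely, no interior vertex of a loop equals $o$, and whenever two loops share an interior vertex, its two neighbours are the same in both loops, up to order.
\end{claim}

Suppose that two loops share an interior vertex. If $n\geq3$, the two neighbours have different first coordinates, so they come in the same order in both loops. If $n\leq2$, we can arrange this by reversing one loop. By \eqref{eq:orbit} the loops then agree, forwards and backwards, as long as both are defined. They end at the same moments, because $o$ is never interior. Thus, almost surely, loops in distinct classes have no common interior vertex.

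Consider the signed measure $\sum_im_i\sum_{0\leq j<K_i}\delta_{(j\bmod n,\,q_j(\gamma_i))}$. If some $\gamma_i$ has an interior vertex, the measure is nonzero at that vertex. Otherwise $p=1$, $\gamma_1$ is the unique loop with $K=1$, and the measure is $m_1\delta_o$. A nonzero real atomic measure on $\T$ has a nonzero Fourier coefficient at some $\nu\geq1$. By \eqref{eq:grad}, almost surely some partial derivative $\partial\Theta/\partial\omega_{c,\nu}$ is nonzero.

For each of the countably many coordinates, condition on all the others. Then $\Theta$ is a smooth function of one absolutely continuous variable. On the set where its derivative is nonzero, it falls in a given null set with probability zero.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:generic}]
Take one or two loops that violate the claim. Let $(c_1,y_1),\dots,(c_r,y_r)$ be their distinct vertices other than $o=(c_0,y_0)$. Record the lengths of the loops, the $c_i$, and the index of the vertex occupied at each step. There are countably many such patterns, so we may fix one. Choosing one visit to each vertex gives equations in $\T$,
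\begin{equation}\label{eq:system}
W_{c_i}'(y_i)-y_{i^-}-y_{i^+}=0,\qquad 1\leq i\leq r,
\end{equation}
for the unknown $y\in\T^r$. Here the $i^\pm\in\{0,\dots,r\}$ are fixed by the pattern.

If $o$ is interior, there is one more such equation, with $i=0$. Otherwise two visits to the same vertex give $y_{i_1}+y_{i_2}=y_{i_3}+y_{i_4}$, where the multisets $\{i_1,i_2\}$ and $\{i_3,i_4\}$ differ. They have the same size, so some index $i\geq1$ has different multiplicities in them. This relation confines $y$ to a finite union of tori of dimension $r-1$. In both cases, for some $d\geq1$, a system of $d$ equations of the form \eqref{eq:system} has a solution on a deterministic compact manifold $Y$ of dimension $d-1$.

It suffices to exclude solutions in a compact set $Y_0\subset Y$ on which the vertices $(c_i,y_i)$, $0\leq i\leq r$, are distinct. For $y\in Y_0$, the affine functions $\omega\mapsto W_{c_i}'(y_i)$ have linearly independent linear parts. Indeed, a relation between them would give a nonzero atomic measure on $\T$ whose Fourier coefficients vanish at all $\nu\neq0$. So some $d\times d$ minor is nonzero at $y$, and hence near $y$. Condition on the coordinates of $\omega$ outside this minor. By compactness of $Y_0$, the probability that all $d$ equations hold at $y$ to within $\delta$ is $O(\delta^d)$, uniformly in $y\in Y_0$.

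The equations are Lipschitz in $y$ with a deterministic constant, and $Y_0$ has a $\delta$-net of $O(\delta^{1-d})$ points. The probability of a solution in $Y_0$ is therefore $O(\delta)$ for every $\delta>0$.
\end{proof}

\section{The Propagator Beyond The Ehrenfest Time}\label{sec:prop}

In this section $D\geq1$ is fixed, $1\leq k\leq D\log N$ and $K=nk$. We first write the entries of $U^k$ as sums over orbits. The construction is that of \cite{Ana,NZ}. We give it in full because we need derivatives in $\omega$. Fix $\psi\in C_c^\infty(-1,1)$ with $\sum_{l\in\Z}\psi(\cdot+l)=1$.

\begin{proposition}\label{prop:wkb}
Let $0\leq x<N$, and evaluate $S_K$, $\cA_K$ and $q_1^K$ at $s=x/N$. There is a smooth function $u(q,\omega)$, vanishing unless $|q_1^K|<1$, such that for $0\leq y<N$
\[
\re^{\ri\pi/4}\sqrt N\,(U^k)_{yx}=\sum_{l\in\Z}\big(\cA_K\,u\,\ee(NS_K)\big)\Big(l+\frac yN\Big)+O(N^{-1}).
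\]
For each order $|\alpha|\geq0$, the derivatives in $(q,\omega)$ satisfy $|\partial^\alpha(u-\psi(q_1^K))|\leq CK^C/N$. The constants may depend on $D$ and $|\alpha|$.
\end{proposition}

\begin{proof}
For a Schwartz function $f$ on $\R$, put
\[
\cP f(y)=N^{-1/2}\sum_{l\in\Z}f\Big(l+\frac yN\Big),\qquad \widehat U_jf(q')=\re^{-\ri\pi/4}\sqrt N\int_\R\ee\big(N(W_j(q)-qq')\big)f(q)\,dq .
\]
Since $\tau$ is even, $\ee(NW_j(\cdot/N))$ is $N$-periodic on $\Z$. Poisson summation then gives $U_j\cP=\cP\widehat U_j$. Moreover, the column $x$ of $U_0$ is $\re^{-\ri\pi/4}\cP(\psi\,\ee(NS_1))$.

Consider one step $j\geq1$. The function $\phi_j=S_j+W_j$ has derivative $W_j'-g_{j-1}$. So $\lambda\leq\phi_j''\leq\Lambda$ by \eqref{eq:g}, and the derivatives of $\phi_j''$ in $(q,\omega)$ are bounded uniformly in $j$. The phase $\phi_j(q)-qq'$ has the single critical point $g_j(q')$, with critical value $S_{j+1}(q')$. For a smooth function $v$ supported in a bounded interval $I$, and any integer $R\geq1$,
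\begin{equation}\label{eq:step}
\widehat U_j\big(v\,\ee(NS_j)\big)=\ee(NS_{j+1})\,(g_j')^{1/2}\sum_{p<R}N^{-p}(\cD_{j,p}v)\circ g_j+\mathcal R,
\end{equation}
where
\[
|\mathcal R(q')|\leq C_RN^{-R}\|v\|_{C^{2R+3}}\big(1+\dist(g_j(q'),I)\big)^{-2}.
\]
Here $\cD_{j,0}=1$, and $\cD_{j,p}$ is a differential operator of order $2p$ whose coefficients are universal polynomials in $1/\phi_j''$ and the derivatives of $\phi_j''$. To obtain \eqref{eq:step}, split the integral with a cutoff that equals $1$ for $|q-g_j(q')|\leq\frac12$ and $0$ for $|q-g_j(q')|\geq1$. On the near part use stationary phase \cite[Theorem 7.7.5]{Hor}, which is uniform by the bounds above. On the far part integrate by parts $R+3$ times, using $|\phi_j'(q)-q'|\geq|q-g_j(q')|$. Since $g_j'\geq\Lambda^{-1}$, the remainder satisfies
\begin{equation}\label{eq:rem}
\|\cP\mathcal R\|_{\ell^2}\leq\max_y\sum_l|\mathcal R(l+y/N)|\leq C_RN^{-R}\|v\|_{C^{2R+3}}(1+|I|).
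\end{equation}

Note that $\cA_{j+1}=(g_j')^{1/2}\,\cA_j\circ g_j$. Put $\widetilde\cD_{j,p}=\cA_j^{-1}\cD_{j,p}\cA_j$. Define $u_{1,0}=\psi$, $u_{1,r}=0$ for $r\geq1$, and
\[
u_{j+1,r}=\sum_{p=0}^r\big(\widetilde\cD_{j,p}u_{j,r-p}\big)\circ g_j .
\]
Solving the recursion in $j$ gives
\[
u_{j,0}=\psi(q_1^j),\qquad u_{j,r}=\sum_{i=1}^{j-1}\sum_{p=1}^r\big(\widetilde\cD_{i,p}u_{i,r-p}\big)\circ q_i^j\quad(r\geq1).
\]
By Lemma \ref{lem:bounds}, the maps $q_i^j$ have uniformly bounded derivatives, and the coefficients of $\widetilde\cD_{i,p}$ and their derivatives grow polynomially in $i$. Induction on $r$ therefore gives $|\partial^\alpha u_{j,r}|\leq Cj^C$, with $C$ depending on $r$ and $|\alpha|$. Each $u_{j,r}$ is supported in the interval $\{|q_1^j|<1\}$, of length at most $2\Lambda^j$.

Let $f_j=\cA_j\ee(NS_j)\sum_{r<R}N^{-r}u_{j,r}$. Apply \eqref{eq:step} and \eqref{eq:rem} to $v=\cA_ju_{j,r}$ at order $R-r$. This gives $\|U_j\cP f_j-\cP f_{j+1}\|_{\ell^2}\leq CN^{-R}j^C\Lambda^j$. The $U_j$ are unitary, so these errors add up to at most $CN^{-R}K^C\Lambda^K$. Choose $R\geq nD\log\Lambda+2$ and $u=\sum_{r<R}N^{-r}u_{K,r}$.
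\end{proof}

The triangle inequality loses an exponential factor in this sum, so we average over $\omega$. Fix an integer $m\geq1$, endpoints $s,q\in[0,1)$, and a constant $\kappa>2$ to be chosen. Set $L=\lceil(\log N)^\kappa\rceil$, and let $\nabla$ be the gradient in the $2nL$ variables $\omega_{c,\nu}$ with $|\nu|\leq L$. For $\bl,\bl'\in\Z^m$ put
\[
\Theta_{\bl\bl'}=\sum_{i=1}^m\big(S_K(s,q+l_i)-S_K(s,q+l_i')\big),\qquad \chi_{\bl\bl'}=\chi\big(N^{1/10}|\nabla\Theta_{\bl\bl'}|\big).
\]
Here $\chi$ is smooth with values in $[0,1]$, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. We call $\bl$ and $\bl'$ \emph{partners} if $\chi_{\bl\bl'}\neq1$. This relation is symmetric and depends on $\omega$. The first lemma disposes of pairs that are not partners.

\begin{lemma}\label{lem:ibp}
Let $\beta(\omega)$ be a function whose derivatives of each order $p\geq0$ are bounded by $C_p(\log N)^{C_p}$. For every $R$, uniformly in $\bl$, $\bl'$ and real $h$ with $|h|\geq N^{1/2}$,
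\[
\E\big[\chi_{\bl\bl'}\,\beta\,\ee(h\Theta_{\bl\bl'})\big]=O(N^{-R}).
\]
\end{lemma}

\begin{proof}
Write $\Theta=\Theta_{\bl\bl'}$ and condition on the coordinates with $|\nu|>L$. The others have a smooth compactly supported product density, whose derivatives of a given order have bounded $L^1$ norms. By \eqref{eq:grad} and Lemma \ref{lem:bounds}, the derivatives of $\Theta$ of a given positive order are $O(\log N)$.

Let $X=\nabla\Theta/|\nabla\Theta|^2$. On the support of $\chi_{\bl\bl'}$, and up to powers of $\log N$, the derivatives of order $p$ of $X$ are $O(N^{(p+1)/10})$ and those of $\chi_{\bl\bl'}$ are $O(N^{p/10})$. Integrate by parts $p$ times, using $\ee(h\Theta)=(2\pi\ri h)^{-1}X\cdot\nabla\ee(h\Theta)$. The number of variables is a power of $\log N$, so the result is
\[
O\big((\log N)^{C_p}|h|^{-p}N^{p/5}\big)=O\big((\log N)^{C_p}N^{-3p/10}\big).
\]
Take $p$ large.
\end{proof}

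The second lemma is deterministic. Partners must visit nearly the same points, and hyperbolicity leaves few ways of arranging these points into orbits.

\begin{lemma}\label{lem:partners}
Given $m$, $D$ and $\eps>0$, one can choose $\kappa$ so that the following holds for large $N$. For every $\omega$ and every $\bl$, the partners of $\bl$ lie in at most $C\re^{\eps k}$ residue classes of $(\Z/b_K\Z)^m$.
\end{lemma}

\begin{proof}
Let $\pi_\bl$ be the sum of the Dirac masses at the points $q_j\in\T$, $0\leq j<K$, of the $m$ orbits indexed by $\bl$. It has mass $mK$. Let $\mathcal E$ be its support, and let $\bl'$ be a partner of $\bl$. By \eqref{eq:grad}, the Fourier coefficients of $\pi_\bl-\pi_{\bl'}$ at $|\nu|\leq L$ are $O(N^{-1/10}/\sigma_L)$. This is $o(1)$, because $\log(1/\sigma_L)=O((\log\log N)^2)$.

Consider the normalized Fej\'er kernel
\[
f(v)=\Big(\frac{\sin\pi Lv}{L\sin\pi v}\Big)^2\leq\frac1{4L^2\dist(v,\Z)^2}.
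\]
Its Fourier coefficients are nonnegative, vanish for $|\nu|\geq L$, and sum to $f(0)=1$. If $v$ is an atom of $\pi_{\bl'}$, then
\[
\frac12\leq f*\pi_{\bl'}(v)-o(1)\leq f*\pi_\bl(v)\leq\frac{mK}{4L^2\dist(v,\mathcal E)^2}.
\]
So for large $N$ and $0\le j<K$, the points of each orbit of $\bl'$ lie within $\delta=(\log N)^{1-\kappa}$ of $\mathcal E$.

We now count the orbits in $\T$ from $s$ to $q$ with this property. Let $\ell$ be the largest integer with $2\delta\Lambda^\ell\leq1/(2\Lambda)$. For large $N$ we have $\ell\geq(\kappa-2)\log\log N/\log\Lambda$. For each multiple $j$ of $\ell$ in $[0,K-2]$, record a point of $\mathcal E$ within $\delta$ of $q_j$ and a point within $\delta$ of $q_{j+1}$. There are at most $(mK)^{2+2K/\ell}$ possible records.

The record determines the orbit. Indeed, one step of \eqref{eq:orbit} is $\Lambda$-Lipschitz on $\T^2$ for the maximum distance. Two orbits with the same record are therefore within $1/(2\Lambda)$ of each other at all times. Write the difference of their real lifts as $m_j+d_j$, with $m_j\in\Z$ and $|d_j|\leq1/(2\Lambda)$. By \eqref{eq:orbit} and the mean value theorem,
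\[
d_{j-1}+d_{j+1}-w_jd_j\in\Z,\qquad 2<w_j\leq\Lambda-1,\qquad 0<j<K .
\]
This integer has modulus less than $1$, so it vanishes. As $d_0=d_K=0$ and $w_j>2$, looking at an index where $|d_j|$ is maximal shows that $d_j=0$ for all $j$.

For large $N$ we have $\log(mK)\leq2\log\log N$. Each $l_i'$ thus lies in one of at most
\[
(mK)^2\exp\Big(\frac{4K\log\Lambda}{\kappa-2}\Big)
\]
classes modulo $b_K$. Raise this to the power $m$ and take $\kappa$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $D=\max(1,m/\eps)$. If $k>D\log N$, or if $N$ is bounded, the estimate follows from $|(U^k)_{yx}|\leq1$. Otherwise use Proposition \ref{prop:wkb}, and take $s=x/N$ and $q=y/N$. It suffices to bound the $2m$-th moment of
\[
\mathcal S=\sum_l\beta_l\,\ee\big(NS_K(s,q+l)\big),\qquad \beta_l=(\cA_Ku)(q+l).
\]
If $\beta_l\neq0$ then $|q_0|,|q_1|<1$, and so $|l|\leq C\Lambda^K$. The sum therefore runs over a deterministic set of at most $N^C$ indices. For a given $\omega$, each class modulo $b_K$ contains at most two indices with $\beta_l\neq0$. Since $u$ is bounded, Lemma \ref{lem:sum} gives $\sum_l|\beta_l|^2\leq C$.

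With $\beta_\bl=\beta_{l_1}\cdots\beta_{l_m}$, we have
\[
\E|\mathcal S|^{2m}\leq\sum_{\bl,\bl'}\Big|\E\big[\chi_{\bl\bl'}\beta_\bl\overline{\beta_{\bl'}}\,\ee(N\Theta_{\bl\bl'})\big]\Big|+\E\sum_{\bl,\bl'\text{ partners}}|\beta_\bl||\beta_{\bl'}| .
\]
The functions $\beta_\bl\overline{\beta_{\bl'}}$ satisfy the hypothesis of Lemma \ref{lem:ibp}, by Lemma \ref{lem:bounds} and Proposition \ref{prop:wkb}. So the first sum is $O(1)$. In the second sum keep only the nonzero terms and use $2|\beta_\bl||\beta_{\bl'}|\leq|\beta_\bl|^2+|\beta_{\bl'}|^2$. By Lemma \ref{lem:partners} it is at most $C\re^{\eps k}\E(\sum_l|\beta_l|^2)^m\leq C\re^{\eps k}$.

For the last assertion, apply the moment bound with $1/D$ in place of $\eps$. The probability that one of the entries exceeds $N^{-1/2+\eps}$ is then $O(N^{3-2m\eps}\log N)$. This is summable in $N$ for large $m$, and the Borel--Cantelli lemma applies.
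\end{proof}

\section{Convergence Of The Resonances}\label{sec:conv}

We follow the scheme of \cite{FI,Fares}: we express the eigenvalues as zeros of a power series, identify the limit of its coefficients, and control its tail. Let $P:\C^N\to\C^M$ be the projection onto the open sites, and put
\[
X_k^N=\sqrt N\,\Delta P(U^*)^kP^* .
\]

\begin{lemma}\label{lem:secular}
We have $\mu_N=\mu_{f_N}$, where
\[
f_N(z)=\det\Big(\sqrt N\,t_N\Delta-(1-t_N)\sum_{k\geq1}X_k^Nz^k\Big),\qquad z\in\D .
\]
\end{lemma}

\begin{proof}
We have $A(t)=I_N-(1-t)P^*P$ and $(U-z)^{-1}U=(I_N-zU^*)^{-1}$. Sylvester's identity gives
\[
\det(UA(t)-z)=\det(U-z)\,\det\big(I_M-(1-t)P(I_N-zU^*)^{-1}P^*\big).
\]
The first factor has no zero in $\D$. In the second, expand the inverse and multiply the matrix by $\sqrt N\Delta$.
\end{proof}

\begin{lemma}\label{lem:coef}
Uniformly in $\omega$ and $k\leq\log N$,
\begin{equation}\label{eq:short}
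X_k^N=\re^{\ri\pi/4}\sum_{\gamma\in\Gamma_k}\ee(-NS_\gamma)E_\gamma+O(C^k/N).
\end{equation}
For every $k_0$, the vector $(\Delta,X_1^N,\dots,X_{k_0}^N)$ converges in law to $(\Delta,\Xi_1,\dots,\Xi_{k_0})$ in regime \textup{(A)}, and for almost every $\omega$ in regime \textup{(B)}.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:wkb} with $0\leq x,y<M$. Replace $u$ by $\psi(q_1)$, and move the endpoints to $(0,l)$. By Lemma \ref{lem:bounds}, this changes each amplitude by $O(K^C/N)$, and
\[
NS_K\Big(\frac xN,l+\frac yN\Big)=NS_K(0,l)+x\big(W_0'(0)-q_1\big)-yq_{K-1}+O(N^{-1}).
\]
There are $O(\Lambda^K)$ nonzero terms. By \eqref{eq:shift}, all factors except $\psi(q_1)$ now depend only on $l$ modulo $b_K$, and the values $\psi(q_1)$ add up to $1$ on each residue class. Taking the adjoint and multiplying by $\Delta$ gives \eqref{eq:short}.

By \eqref{eq:rev} the phases $\ee(-NS_\gamma)$ are constant on classes. A nontrivial character of finitely many of them, one per class, has the form $\ee(N\Theta)$ with $\Theta$ as in Proposition \ref{prop:indep}. For bounded measurable $h$, the Riemann--Lebesgue lemma gives $\E[h(\omega)\ee(N\Theta)]\to0$. So in regime (A) the phases converge, jointly with $\omega$, to the $\zeta_\gamma$.

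Almost surely all of the countably many $\Theta$ are irrational. Then $Q^{-1}\sum_{N\leq Q}\ee(N\Theta)\to0$, which gives the same limit in regime (B). The factor $\re^{\ri\pi/4}$ does not affect the law of the $\zeta_\gamma$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $0<r<1$ put $\mathcal T_N(k_0)=\sum_{k>k_0}r^k\|X_k^N\|$. Then $\E\mathcal T_N(k_0)\leq C_rr^{k_0/2}$ for all $N$. Moreover, for almost every $\omega$ and every $r$,
\[
\lim_{k_0\to\infty}\limsup_{Q\to\infty}\frac1Q\sum_{M\le N\leq Q}\mathcal T_N(k_0)=0 .
\]
\end{lemma}

\begin{proof}
Define $\eps$ by $\re^{\eps}=r^{-1/2}$. The first bound follows from Theorem \ref{thm:moments}.

For the second, by monotonicity it is enough to treat one rational $r$. It is also enough to treat the averages $\langle\cdot\rangle_Q$ over $Q<N\leq2Q$, with $Q$ a power of $2$. Let $k_1=\lfloor\sqrt{\log Q}\rfloor$. By the first bound, $\E\langle\mathcal T_N(k_1)\rangle_Q$ is summable over such $Q$. Hence $\langle\mathcal T_N(k_1)\rangle_Q\to0$ almost surely.

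For $k\leq k_1$ the error in \eqref{eq:short} is $o(1)$, so
\[
\big\langle\|X_k^N\|^2\big\rangle_Q\leq C+C\sum_{\gamma,\gamma'\in\Gamma_k}\cA_\gamma\cA_{\gamma'}\,\big|\langle\ee(N\Theta_{\gamma\gamma'})\rangle_Q\big|,\qquad\Theta_{\gamma\gamma'}=S_\gamma-S_{\gamma'} .
\]
Use the notation of Section \ref{sec:prop} with $Q$ in place of $N$, with $m=D=1$ and $s=q=0$. Insert $1=(1-\chi_{\gamma\gamma'})+\chi_{\gamma\gamma'}$ into the sum. The first part involves only partners, and is at most $C\re^{\eps k}$ by Lemmas \ref{lem:sum} and \ref{lem:partners}. For the second part,
\[
\E\Big[\chi_{\gamma\gamma'}\big|\langle\ee(N\Theta_{\gamma\gamma'})\rangle_Q\big|^2\Big]=\frac1{Q^2}\sum_{Q<N,N'\leq2Q}\E\big[\chi_{\gamma\gamma'}\,\ee((N-N')\Theta_{\gamma\gamma'})\big]=O(Q^{-1/2}),
\]
where Lemma \ref{lem:ibp} handles the terms with $|N-N'|\geq Q^{1/2}$. There are $Q^{o(1)}$ triples $(k,\gamma,\gamma')$ with $k\leq k_1$. By the Cauchy--Schwarz inequality, the sum of the second parts over all $k\leq k_1$ has expectation at most $Q^{-1/4+o(1)}$. It therefore tends to $0$ almost surely along the powers of $2$.

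Almost surely, then, $\langle\|X_k^N\|\rangle_Q\leq C\re^{\eps k}$ for all large dyadic $Q$ and all $k\leq k_1$. This gives $\limsup_Q\langle\mathcal T_N(k_0)\rangle_Q\leq C_rr^{k_0/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In either regime, Lemma \ref{lem:coef} gives the convergence in law of each partial sum of $\sum_kX_k^Nz^k$, jointly with $\Delta$. Lemma \ref{lem:tail} shows that the remainders are asymptotically small in probability, uniformly on each disk $\{|z|\leq r\}$. By \cite[Theorem 3.2]{Bil},
\begin{equation}\label{eq:joint}
\Big(\Delta,\sum_{k\geq1}X_k^Nz^k\Big)\longrightarrow\Big(\Delta,\sum_{k\geq1}\Xi_kz^k\Big)\qquad\text{in law.}
\end{equation}
This statement does not involve $t_N$, and there are countably many $M$, so one null set of $\omega$ serves in all cases. As $\sqrt N\,t_N\to a$ and $t_N\to0$, it follows that $f_N\to F_a$ in law. By Lemma \ref{lem:cov}, $F_a\not\equiv0$ almost surely. Lemma \ref{lem:secular} and the continuity of $f\mapsto\mu_f$ finish the proof.
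\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Fix $\eta$. The map $\mu\mapsto\int\Psi(\mu^{\theta,\eta})\frac{d\theta}{2\pi}$ is continuous. The mass of a closed disk in $\D$ is upper semicontinuous in $\mu$, and that of an open disk is lower semicontinuous. If $d_\Psi(N,\eta)>\eps$, then $\mu_N$ lies in the closed set of measures $\mu$ that satisfy at least one of
\begin{gather*}
\Big|\int\Psi(\mu^{\theta,\eta})\frac{d\theta}{2\pi}-\E\Psi(\Pi)\Big|\geq\frac\eps2,\\
2\eta\,\mu(\{|z|\leq\re^{-\eta}\})\geq M+\frac\eps2,\qquad 2\eta\,\mu(\{|z|<\re^{-\eta}\})\leq M-\frac\eps2 .
\end{gather*}
By Theorem \ref{thm:limit} and the portmanteau theorem, each of the two upper limits in the statement is at most the probability that $\mu_{F_a}$ lies in this set. For each fixed $\omega$ this probability tends to $0$ with $\eta$, by Lemma \ref{lem:cov} and Proposition \ref{prop:boundary}. In regime (A) we then integrate over $\omega$.

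For the last statement, take a countable family $(\Psi_i)_{i\geq1}$ that determines convergence in law, and put $d=\sum_i2^{-i}\min(1,d_{\Psi_i})$. By what we have proved, there are $\eta^{(j)}\to0$ and $Q_j\uparrow\infty$ such that $Q^{-1}\sum_{N\leq Q}d(N,\eta^{(j)})\leq2^{-j}$ for all $Q\geq Q_j$. Set $\eta_N=\eta^{(j)}$ for $Q_j\leq N<Q_{j+1}$. Then, for every $J$,
\[
\frac1Q\sum_{N\leq Q}d(N,\eta_N)\leq\frac{Q_J}Q+\sum_{j\geq J}2^{-j}.
\]
So $d(N,\eta_N)$ tends to $0$ on average, and hence along a set of density one.
\end{proof}

\section{The Critical Time And The Forrester--Ipsen Limit}\label{sec:time}

In this section $M=1$. Convergence refers to regime (A), or to regime (B) for almost every $\omega$. We first show that the scale $N^{-1/2}$, found in \cite{DR,Fares} for random matrices, also governs the outlier of the quantized map. Let $r_1\leq r_2$ be the two smallest moduli of the eigenvalues of $UA(t_N)$.

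\begin{corollary}\label{cor:time}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item If $\sqrt N\,t_N\to0$, then $r_1\to0$ in probability, and $r_2$ converges in law to a variable with values in $(0,1)$.
\item If $\sqrt N\,t_N\to a\neq0$, then $(r_1,r_2)$ converges in law to a variable with values in $(0,1)^2$.
\item If $\sqrt N\,|t_N|\to\infty$, then $r_1\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition \ref{prop:boundary}, $F_a$ almost surely has infinitely many zeros in $\D$. The two smallest moduli are continuous at every such point measure. If $a\neq0$, then $F_a(0)\neq0$. If $a=0$, the zero at the origin is simple, because $\Xi_1$ is a nontrivial combination of independent uniform phases and so is almost surely nonzero. Theorem \ref{thm:limit} now gives i) and ii). In case iii), \eqref{eq:joint} shows that $f_N/(\sqrt N\,t_N)\to1$ in probability, locally uniformly in $\D$. Since $\|UA(t_N)\|\le1$, this gives $r_1\to1$.
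\end{proof}

The difference between $F_a$ and $\varphi_a$ comes from the short loops. They can be removed by applying the damping only once every $p$ periods.

\begin{corollary}\label{cor:FI}
Let $\sqrt N\,t_N\to a\in\C$. For each $p\geq1$, the eigenvalues of $U^pA(t_N)$ in $\D$ converge in law to the zeros of $a-\sum_{k\geq1}\Xi_{pk}z^k$. As $p\to\infty$, these zeros converge in law to those of $\varphi_a$ in the irreversible case, and to those of $\varphi_{a/\sqrt2}$ in the reversible case.
\end{corollary}

\begin{proof}
Lemma \ref{lem:secular} applies to $U^p$, with coefficients $X_{pk}^N$. The map $\sum_kx_kz^k\mapsto\sum_kx_{pk}z^k$ is continuous on analytic functions in $\D$, and $\Xi_p\neq0$ almost surely. The first statement thus follows from \eqref{eq:joint}.

Given $\omega$, the $\Xi_k$ are independent with bounded second moments, and $\max_{\gamma\in\Gamma_k}\cA_\gamma\to0$ by Lemma \ref{lem:bounds}. By Lemma \ref{lem:cov} and Lindeberg's theorem, $\Xi_k$ converges in law to $c_1$ in the irreversible case and to $\sqrt2\,c_1$ in the reversible case. The series therefore converges in law to $\varphi_a$, respectively to $\sqrt2\,\varphi_{a/\sqrt2}$.
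\end{proof}

\begin{rmk}
The constant $a/\sqrt2$ is the one found in \cite{Fares}, but its origin is different. There the variance of the coefficients is doubled by the fluctuations of $\tr\,U^k$ for independent eigenvalues. Here it is doubled by the interference of each loop with its time reversal.
\end{rmk}

\end{document}
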